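# The Limits of Coded Caching with Resolvable Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a coded caching system with $K=qk$ users, each storing a fraction $1/q$ of the library. We call the placement *resolvable* if the users form $k$ classes of size $q$, each of which jointly stores the whole library. The single parity check scheme of Tang and Ramamoorthy is resolvable, has rate $q-1$ and uses $q^{k-1}$ subfiles. We study how far it can be improved without giving up resolvability. We give an XOR scheme of rate $(q-1)(1-2^{-k})$, which uses $q^k$ subfiles when $q$ is even. This rate is optimal among resolvable schemes that cache each file separately, provided there are at least $K$ files. As the number of files tends to infinity, it is optimal among all resolvable schemes, including nonlinear ones that code across files. We also bound the subpacketization of placements given by resolvable designs, with at least $K$ files and arbitrary delivery. The optimal rate requires at least $q^k$ subfiles. For fixed $q$ and large $k$, any rate $R\le q-1$ requires at least $q^{k-1}[1+(1-o(1))2^k(q-1-R)]$ subfiles. When $q$ is a power of two, our schemes match this bound at $q$ equally spaced rates, up to the $o(1)$ term.

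## I. Introduction

Coded caching [1] uses the contents of the users' caches to make one broadcast useful to many users at once. Suppose that there are $K=qk$ users and that each stores a fraction $1/q$ of the $N$ files. The scheme of [1] then has rate $(q-1)k/(k+1)$, but it splits every file into $\binom{qk}{k}$ subfiles. This number is called the subpacketization level.

Tang and Ramamoorthy [2] reduced it to $q^{k-1}$, at rate $q-1$. Yan et al. [3] obtained the same parameters independently. The placement in [2] comes from a resolvable design generated by the single parity check (SPC) code. Each parallel class of the design is a group of $q$ users that holds exactly one copy of the library.

In this work we ask how much of the rate loss is caused by this structure, and whether another resolvable design could use fewer subfiles.

The known converses do not answer these questions. For $N\ge K$, the rate of [1] is optimal under uncoded placement [4], [5]. Under arbitrary placement, the converse of [6] leaves a factor of about two. Neither bound takes account of resolvability or subpacketization.

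Other bounds apply to one-shot delivery, where each subfile is decoded from a single transmission. Reference [7] shows that $q^{k-1}$ subfiles are needed for full coding gain within one framework of array constructions. Reference [8] fixes the placement of [2], [3], and shows that its one-shot delivery is optimal for $q=2$ and approximately optimal for $q>2$. For $q=2$ and rate one, one-shot schemes correspond to Ruzsa–Szemerédi graphs at the quarter threshold [9], [10].

On the constructive side, [11] attains rate $q-1$ with $q^{K/(q+1)}$ subfiles by using a coded placement.

### A. Main contributions

Let $q,k\ge2$ and
$$R^\star=(q-1)(1-2^{-k}).$$

- **A lower rate.** A resolvable design achieves $R^\star$ with $q^k$ subfiles for even $q$, and with $2^{k-1}q^k$ subfiles for odd $q$. If $q$ is a power of two and $1\le m\le q$, then $mq^{k-1}$ subfiles achieve rate $q-1-(m-1)2^{-k}$ (Theorem 1).
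- **An exact converse.** Every resolvable scheme has rate at least $R^\star-3q^2N^{-1/K}$, with no assumption of linear or uncoded placement. The error term disappears if each file is cached separately and $N\ge K$ (Theorem 2).
- **The subpacketization tradeoff.** For placements given by resolvable designs, $N\ge K$ and arbitrary delivery, rate $R^\star$ requires at least $q^k$ subfiles. The schemes with $mq^{k-1}$ subfiles are optimal among such placements up to a factor $1-O(q^4k^22^{-k})$ in subpacketization (Theorem 3).

Section II states the model. Section III presents the schemes and Section IV the lower bounds. Section V compares them with earlier schemes, and Section VI concludes. Theorem 3 is proved in the Appendix.

## II. Problem Formulation and Preliminaries

The library consists of independent uniform files $W_1,\dots,W_N$ of $F$ bits each. The users are the pairs $u=(i,l)$ with $i\in[k]$ and $l\in\mathbb Z_q$. The users with the same $i$ form *class* $i$.

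User $u$ stores $Z_u$, a function of the library with $NF/q$ bits. Given a demand vector $d\in[N]^K$, the server broadcasts $X_d$, a function of the library with at most $RF$ bits. User $u$ must recover $W_{d_u}$ from $X_d$ and $Z_u$.

The rate $R$ is *achievable* if the worst-case error probability tends to zero along a sequence of schemes with $F\to\infty$. We divide all entropies by $F$. Fano's inequality then gives
$$H(W_{d_u}\mid X_d,Z_u)\le\epsilon_F,\qquad \epsilon_F\to0 .$$

**Definition 1.** A placement is *resolvable* if the $q$ caches of each class determine the library. It is *separable* if each cache has the form $(Z_{u,1},\dots,Z_{u,N})$, where $Z_{u,n}$ is a function of $W_n$ alone.

In a resolvable placement the caches of a class have joint entropy $N$, and each has entropy at most $N/q$. Hence they are independent, and each has entropy exactly $N/q$.

**Definition 2.** A *design placement* is specified by a set of $F_s$ points and $k$ partitions $\{B_{i,l}:l\in\mathbb Z_q\}$ of this set into blocks of equal size. Every file is split into $F_s$ equal subfiles, indexed by the points. User $(i,l)$ stores the subfiles indexed by $B_{i,l}$. The *type* of a point is the vector $x\in\mathbb Z_q^k$ such that the point lies in $B_{i,x_i}$ for every $i$.

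Design placements are resolvable and separable. The placement of [2] has one point for each codeword of the SPC code, and the type of the point is that codeword.

## III. A Resolvable Scheme Below Rate $q-1$

### A. Delivery on a box

We begin with the smallest case.

**Example 1.** Let $q=k=2$, and take one point of each type $00,01,10,11$. Suppose that users $(1,0),(1,1),(2,0),(2,1)$ request files $A,B,C,D$. Consider the signals
$$
\begin{aligned}
Y_{00}&=(A_{10}\oplus B_{00})\oplus(C_{01}\oplus D_{00}),\\
Y_{01}&=(A_{11}\oplus B_{01})\oplus(C_{01}\oplus D_{00}),\\
Y_{10}&=(A_{10}\oplus B_{00})\oplus(C_{11}\oplus D_{10}),\\
Y_{11}&=(A_{11}\oplus B_{01})\oplus(C_{11}\oplus D_{10}).
\end{aligned}
$$
User $(1,0)$ stores all subfiles of types $00$ and $01$. It obtains $A_{10}$ from $Y_{00}$ and $A_{11}$ from $Y_{01}$. The other users decode in the same way. The four signals sum to zero, so three of them suffice and the rate is $3/4$.

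In general, choose a set $\mathcal T\subseteq\mathbb Z_q^k$ and take one point of each type in $\mathcal T$. Write $W_{i,l}(x)$ for subfile $x$ of the file requested by user $(i,l)$.

An *edge* is a pair $\{x,x'\}$ of vectors that differ in exactly one coordinate $i$. If both ends lie in $\mathcal T$, the edge carries two requests: user $(i,x_i)$ needs subfile $x'$, and user $(i,x'_i)$ needs subfile $x$.

A *box* is a product $I_1\times\dots\times I_k$ of two-element subsets of $\mathbb Z_q$. For a corner $x$ of a box, let $x^{(i)}$ be the corner that differs from $x$ in coordinate $i$ only.

**Claim 1.** If a box is contained in $\mathcal T$, then all requests on its edges can be served with $2^k-1$ transmissions of one subfile each.

*Proof.* For each corner $x$, put
$$Y_x=\bigoplus_{i=1}^k\Big[W_{i,x_i}\big(x^{(i)}\big)\oplus W_{i,x^{(i)}_i}(x)\Big].\tag{1}$$
Every subfile in $Y_x$ other than $W_{i,x_i}(x^{(i)})$ has $i$-th coordinate $x_i$. User $(i,x_i)$ stores these subfiles, and so it recovers $W_{i,x_i}(x^{(i)})$.

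The $i$-th bracket is the same in $Y_x$ and in $Y_{x^{(i)}}$. Therefore the $2^k$ signals sum to zero, and one can be omitted. ∎

**Remark 1.** The placement $\mathcal T=\mathbb Z_q^k$ was used at rate $q-1$ in [12]. Two-term brackets like those in (1) occur in the coding matrices of [11], also at rate $q-1$. Omitting linearly dependent signals is an idea from [5], where the dependence comes from repeated demands. Here it comes from grouping the signals into boxes, and it is present for every demand vector.

### B. Usage in a coded caching scenario

**Theorem 1.** For every $N$, design placements achieve the following with zero error and XOR delivery.

1. For even $q$: rate $R^\star$ with $F_s=q^k$.
2. For odd $q$: rate $R^\star$ with $F_s=2^{k-1}q^k$.
3. For $q$ a power of two and $1\le m\le q$: rate $q-1-(m-1)2^{-k}$ with $F_s=mq^{k-1}$.

*Proof.* 1) Let $\mathcal T=\mathbb Z_q^k$. Since $q$ is even, the complete graph on $\mathbb Z_q$ decomposes into $q-1$ perfect matchings. For each matching, use the $(q/2)^k$ boxes all of whose sides belong to that matching. Every edge lies in exactly one of these boxes. By Claim 1 the rate is
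$$(q-1)(q/2)^k(2^k-1)/q^k=R^\star .$$

2) Let $\mathcal T=\mathbb Z_q^k$. Use the boxes $\prod_i\{y_i,y_i+c\}$ for all $y\in\mathbb Z_q^k$ and $1\le c\le(q-1)/2$. Every edge lies in exactly $2^{k-1}$ of them.

Split each subfile into $2^{k-1}$ pieces. For each edge, assign a different piece index to each box containing it, and use that piece in both terms of the corresponding bracket of (1). Claim 1 applies without change. The rate is
$$\tfrac{q-1}{2}\,q^k(2^k-1)/(2^{k-1}q^k)=R^\star .$$

3) Identify the alphabet with the additive group of $\mathbb F_q$. Fix $A\subseteq\mathbb F_q$ of size $m$, write $s(x)=\sum_ix_i$, and let $\mathcal T=\{x:s(x)\in A\}$. Every block has $mq^{k-2}$ points.

Let $\mathbf e_i$ be the $i$-th unit vector. Each request has the form $W_{i,y_i}(y+c\,\mathbf e_i)$ for a unique triple $(y,c,i)$ with $c\ne0$ and $s(y)+c\in A$. We treat the pairs $(y,c)$ in two groups.

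- There are $(q-m)mq^{k-1}$ pairs with $s(y)\notin A$. For each, send $\bigoplus_iW_{i,y_i}(y+c\,\mathbf e_i)$, as in [2]. User $(i,y_i)$ stores every term except its own.
- There are $m(m-1)q^{k-1}$ pairs with $s(y)\in A$. For each, the box $\prod_i\{y_i,y_i+c\}$ lies in $\mathcal T$, because $s$ takes only the values $s(y)$ and $s(y)+c$ on it. Each such box accounts for $2^k$ pairs and is served by Claim 1.

The rate is $q-m+(m-1)(1-2^{-k})=q-1-(m-1)2^{-k}$. ∎

For $m=1$, part 3 is the SPC scheme over $\mathbb F_q$. Each further coset of the SPC code lowers the rate by $2^{-k}$.

## IV. Lower Bounds for Resolvable Placements

### A. The optimal rate

**Theorem 2.** Let $R$ be achievable with resolvable placements and arbitrary delivery.

1. For every $N$, we have $R\ge R^\star-3q^2N^{-1/K}$.
2. If the placements are separable and $N\ge K$, then $R\ge R^\star$.

Together with Theorem 1, this shows that the optimal resolvable rate tends to $R^\star$ as $N\to\infty$, for fixed $q$ and $k$.

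Number the users $1,\dots,K$, class by class. Let $Z_u^-$ denote the caches of the users that precede $u$ in its own class. By resolvability, $I(Z_u;Z_u^-)=0$.

**Lemma 1.** Fix $d$ and let $X=X_d$. Let $G_0$ be constant, and let $G_1,\dots,G_K$ be random variables such that $G_u$ determines $G_{u-1}$ and $W_{d_u}$. Put
$$
\begin{aligned}
\alpha_u&=I(X;W_{d_u}\mid Z_u,G_{u-1}),\\
\beta_u&=I(Z_u;Z_u^-\mid G_u)-I(Z_u;Z_u^-\mid G_u,X).
\end{aligned}
$$
Then
$$R\ \ge\ \sum_{i=1}^k2^{-i}\sum_{u\in\text{class }i}(\alpha_u-\beta_u).$$

*Proof.* Expanding $I(Z_u;X,Z_u^-\mid G_u)$ in two ways gives
$$\beta_u=I(X;Z_u\mid G_u)-I(X;Z_u\mid G_u,Z_u^-).$$
Hence
$$
\begin{aligned}
\alpha_u&\le I(X;G_u,Z_u\mid G_{u-1})\\
&=I(X;G_u\mid G_{u-1})+I(X;Z_u\mid G_u,Z_u^-)+\beta_u .
\end{aligned}
$$
Let $h_i=H(X\mid G_{iq})$, and sum over the users of class $i$. The first terms sum to $h_{i-1}-h_i$. Each second term is at most $I(X;G_u,Z_u\mid G_{u-1},Z_u^-)$, and by the chain rule these bounds sum to at most $h_{i-1}$. Thus
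$$2h_{i-1}-h_i\ge\sum_{u\in\text{class }i}(\alpha_u-\beta_u).$$
Multiply by $2^{-i}$ and sum over $i$. The lemma follows because $h_0\le R$ and $h_k\ge0$. ∎

*Proof of Theorem 2, part 2.* Take distinct demands and $G_u=(W_{d_1},\dots,W_{d_u})$. In a separable placement, the caches of a class remain independent when whole files are revealed. Hence $\beta_u\le0$. Also $\alpha_u\ge1-H(Z_{u,d_u})-\epsilon_F$.

Now average Lemma 1 over all vectors of distinct demands. The mean of $H(Z_{u,d_u})$ is $1/q$. We obtain $R\ge(1-2^{-k})(q-1-q\epsilon_F)$, and we let $F\to\infty$. ∎

When the caches code across files, revealing a file can make two caches dependent. The broadcast may then remove this dependence, which makes $\beta_u$ positive. We prevent this by revealing broadcasts for other demands in advance, until no broadcast removes much more. The stopping argument is similar in spirit to correlation rounding [13].

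*Proof of Theorem 2, part 1.* Put $\delta=2qN^{-1/K}$. We may assume $\delta\le1$ and $R\le q-1$, since otherwise the bound is immediate. We construct $d_u$ and $G_u$ in turn, maintaining
$$H(G_u)+1\le(2q/\delta)^u .\tag{2}$$

*Choice of $d_u$.* The files are independent, so
$$\sum_nI(W_n;Z_u,G_{u-1})\le N/q+H(G_{u-1}).$$
By (2), $H(G_{u-1})/N\le\delta/(2q)\le\delta/4$. We can therefore choose $d_u$ with
$$H(W_{d_u}\mid Z_u,G_{u-1})\ge1-1/q-\delta/4 .$$

*Choice of $G_u$.* Write $J(G)=I(Z_u;Z_u^-\mid G)$, and start with $G=(G_{u-1},W_{d_u})$. As long as some demand vector $d'$ satisfies $J(G,X_{d'})<J(G)-\delta$, append $X_{d'}$ to $G$.

Initially
$$J(G)\le I(Z_u;Z_u^-)+H(G)\le H(G_{u-1})+1 .$$
Since $J\ge0$, the process stops after at most $(H(G_{u-1})+1)/\delta$ steps. Let $G_u$ be the final value of $G$. Then
$$H(G_u)\le\big(H(G_{u-1})+1\big)\Big(1+\frac{q-1}{\delta}\Big)\le\frac q\delta\big(H(G_{u-1})+1\big),$$
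which gives (2).

Apply Lemma 1 to the resulting vector $d$. The stopping condition holds for every demand vector, so in particular $\beta_u\le\delta$. Moreover, $\alpha_u\ge1-1/q-\delta/4-\epsilon_F$. Therefore
$$R\ge(1-2^{-k})\big(q-1-\tfrac54q\delta-q\epsilon_F\big)\ge R^\star-\tfrac52q^2N^{-1/K}-q\epsilon_F .$$
Let $F\to\infty$. ∎

### B. The subpacketization level

**Theorem 3.** Let $N\ge K$. Suppose that a design placement with $F_s$ points achieves rate $R$, with arbitrary delivery.

1. If $R=R^\star$, then all $q^k$ types occur equally often. In particular, $q^k$ divides $F_s$.
2. Let $\gamma=300\,q^4k^22^{-k}$. If $\gamma\le1$ and $R\le q-1$, then
$$F_s\ \ge\ q^{k-1}\Big[1+(1-\gamma)\,2^k(q-1-R)\Big].$$

The proof appears in the Appendix.

Part 1 shows that, for even $q$, the scheme of Theorem 1 has the fewest subfiles among design placements of rate $R^\star$. When $\gamma\le1$, part 2 shows that rate $q-1-(m-1)2^{-k}$ requires at least $(1-\gamma)mq^{k-1}$ subfiles. At $m=1$ the bound is exactly $q^{k-1}$, which is the value in [2].

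**Remark 2.** Suppose that every broadcast consists of a whole number of packets, each the size of a subfile. Then rate $R^\star$ also requires $R^\star F_s$ to be an integer, so $2^k$ divides $(q-1)F_s$. For $q\equiv3\pmod4$, this and part 1 give $F_s\ge2^{k-1}q^k$. In that case the extra factor in Theorem 1 is necessary.

## V. Comparison with Existing Schemes

Let $R^{MN}=(q-1)k/(k+1)$ be the rate of [1]. Then
$$R^\star-R^{MN}=(q-1)\Big(\frac1{k+1}-2^{-k}\Big).$$
The scheme of [2] exceeds $R^{MN}$ by $(q-1)/(k+1)$. For large libraries, Theorem 2 shows that all but a fraction $(k+1)2^{-k}$ of this loss is caused by resolvability itself. Coded placement and nonlinear delivery cannot recover it.

The remaining fraction is substantial when $k$ is small, which is also when these subpacketization levels are practical. Table I gives some values.

**Table I.** Rate and subpacketization level $(R,F_s)$.

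| $M/N$ | $K$ | Scheme of [1] | Scheme of [2] | Theorem 1 |
|---|---|---|---|---|
| 1/2 | 4 | (0.667, 6) | (1, 2) | (0.75, 4) |
| 1/2 | 6 | (0.75, 20) | (1, 4) | (0.875, 8) |
| 1/2 | 8 | (0.8, 70) | (1, 8) | (0.9375, 16) |
| 1/4 | 8 | (2, 28) | (3, 4) | (2.25, 16) |
| 1/4 | 12 | (2.25, 220) | (3, 16) | (2.625, 64) |
| 1/4 | 16 | (2.4, 1820) | (3, 64) | (2.8125, 256) |

Unlike the bounds in [7] and [8], Theorem 3 allows arbitrary delivery. The distinction matters here, since our schemes reconstruct one signal per box from all the others. Theorem 3 does not cover coded placements such as that of [11].

## VI. Conclusions and Future Work

The optimal rate of resolvable coded caching with a large library is $(q-1)(1-2^{-k})$. For even $q$, it is reached by dropping the parity check of [2], which multiplies the subpacketization level by $q$. For $q$ a power of two and large $k$, unions of cosets of the SPC code are asymptotically optimal design placements at the intermediate rates of Theorem 1.

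Several questions remain. Our converse for arbitrary placement is informative only when $N$ is exponentially large in $K$. We do not know whether coding across files can beat $R^\star$ at $N=K$. Part 2 of Theorem 3 needs large $k$; for $q=2$ it applies when $k\ge22$. The tradeoff for smaller $k$ is open, as is the least subpacketization of coded resolvable placements.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] L. Tang and A. Ramamoorthy, "Coded caching with low subpacketization levels," arXiv:1607.07920.

[3] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[4] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256.

[5] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

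[6] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[7] M. Cheng, J. Wang, X. Zhong and Q. Wang, "A framework of constructing placement delivery arrays for centralized coded caching," arXiv:1908.05865.

[8] M. Cheng, Y. Huang, Y. Wu and J. Wang, "Fundamental limits of coded caching with fixed subpacketization," arXiv:2510.22145.

[9] J. Fox, H. Huang and B. Sudakov, "On graphs decomposable into induced matchings of linear sizes," arXiv:1512.07852.

[10] "Ruzsa–Szemerédi graphs at the quarter threshold," arXiv:2612.34390.

[11] M. Cheng, J. Li, X. Tang and R. Wei, "Linear coded caching scheme for centralized networks," arXiv:1810.06017.

[12] C. Shangguan, Y. Zhang and G. Ge, "Centralized coded caching schemes: A hypergraph theoretical approach," *IEEE Trans. Inf. Theory*, 2018.

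[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[14] A. A. Razborov, "On submodular complexity measures," in *Boolean Function Complexity*, Cambridge University Press, 1992.

[15] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.

## Appendix

### A splitting lemma

A *polymatroid* on a finite set $\Gamma$ is a nondecreasing submodular function $\rho$ with $\rho(\emptyset)=0$. For any set function $g$, write $g(T\mid Y)=g(T\cup Y)-g(Y)$.

Suppose that the elements of $\Gamma$ have labels in $\mathbb Z_q^n$. Let $\Gamma_{b,l}$ be the set of elements whose label has $b$-th coordinate $l$. Define
$$\kappa_b(\rho)=\sum_l\rho(\Gamma_{b,l})-\rho(\Gamma),\qquad \lambda(A)=\rho(A)+\rho(\Gamma\setminus A)-\rho(\Gamma).$$
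We call $\kappa_b(\rho)$ the *defect* in coordinate $b$. Subadditivity gives $\lambda(\Gamma_{b,l})\le\kappa_b(\rho)$.

**Lemma 2.**

1. Defects do not increase when $\rho$ is conditioned on a subset or restricted to a subset.
2. If $\rho(D\mid C)=0$, then $\rho(D\cap A\mid C\cap A)\le\lambda(A)$ for every $A$.
3. If membership in $A$ depends only on the label, then $\lambda(A)\le4\sum_b\kappa_b(\rho)$.

Part 3 adapts Razborov's averaging argument for submodular complexity measures [14].

*Proof.* 1) Write $T_l=T\cap\Gamma_{b,l}$ and $\kappa(T)=\sum_l\rho(T_l)-\rho(T)$. By submodularity, $\kappa$ is nonnegative and nondecreasing. Hence
$$\sum_l\rho(T_l\mid Y)-\rho(T\mid Y)\le\sum_l\rho(T_l\mid Y_l)-\rho(T\mid Y)=\kappa(T\cup Y)-\kappa(Y)\le\kappa(\Gamma).$$

2) We use the mutual information notation associated with $\rho$. Since $\rho(D\cap A\mid C)=0$,
$$\rho(D\cap A\mid C\cap A)=I(D\cap A;\,C\setminus A\mid C\cap A)\le I(A;\Gamma\setminus A)=\lambda(A).$$

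3) Form a random set $Q_b$ by keeping each possible value of the first $b$ label coordinates independently with probability $1/2$. Then $\mathbb E\rho(Q_0)=\rho(\Gamma)/2$. For each $l$, the sets $Q_b\cap\Gamma_{b,l}$ and $Q_{b-1}\cap\Gamma_{b,l}$ have the same distribution. By subadditivity and part 1,
$$\mathbb E\rho(Q_b)\le\sum_l\mathbb E\rho(Q_{b-1}\cap\Gamma_{b,l})\le\mathbb E\rho(Q_{b-1})+\kappa_b(\rho).$$
The set $Q=Q_n$ has the same distribution as its complement, so $\mathbb E\lambda(Q)\le2\sum_b\kappa_b(\rho)$.

The set $Q'=Q\triangle A$ also has this distribution. Since $\lambda$ is symmetric, submodular and nonnegative,
$$\lambda(A)\le\lambda(Q\setminus Q')+\lambda(Q'\setminus Q)\le\lambda(Q)+\lambda(Q').$$
Taking expectations completes the proof. ∎

### Proof of Theorem 3

Fix distinct demands, with broadcast $X$. Let $\Theta$ consist of the files that nobody requests, together with the part of each requested file that its requester already stores. The remaining subfiles are indexed by
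$$\Omega=\{(u,t):u\text{ is a user and }t\text{ is a point outside }B_u\}.$$
Label $(u,t)$ by the type of $t$. For $T\subseteq\Omega$, let $|T|$ be its cardinality divided by $F_s$, and put
$$f(T)=I(X;W_T\mid\Theta),\qquad r(T)=H(W_T\mid X,\Theta)=|T|-f(T).$$
Pass to a subsequence of file sizes along which these values converge, and keep the same names for the limits. Then $r$ is a polymatroid. The function $f$ is nonnegative, nondecreasing and supermodular, with $f(\Omega)\le R\le q-1$.

For a user $u$, define
$$D_u=\{(u,t)\in\Omega\},\qquad C_u=\{(v,t)\in\Omega:t\in B_u\},\qquad E_u=D_u\cup C_u .$$
Decodability gives $r(D_u\mid C_u)=0$, that is,
$$f(E_u)=f(C_u)+1-1/q .\tag{3}$$
For a set $S$ of classes, let $\Delta_S$ be the union of the sets $D_u$ over the users in these classes. We write $u\in b$ when user $u$ is in class $b$. Let $\mu(x)$ be the fraction of points of type $x$.

**Step 1: each class doubles the saving.** Let $\kappa_b$ be the defect of $r(\cdot\mid\Delta_b)$ in coordinate $b$. Equivalently,
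$$\kappa_b=f(\Omega\mid\Delta_b)-\sum_{u\in b}f(C_u\mid\Delta_b).$$
Every element of $\Delta_b$ lies in exactly two of the sets $E_u$ with $u\in b$. Shearer's inequality [15] therefore gives $\sum_{u\in b}r(E_u\cap\Delta_b)\ge2r(\Delta_b)$. In terms of $f$, this reads $\sum_{u\in b}f(E_u\cap\Delta_b)\le2f(\Delta_b)$.

By supermodularity, $f(E_u)\le f(E_u\cap\Delta_b)+f(C_u\mid\Delta_b)$. Summing over $u\in b$ and using (3), we get
$$f(\Omega)+f(\Delta_b)\ge q-1+\kappa_b+\sum_{u\in b}f(C_u).\tag{4}$$

Put $\tau(S)=q-1-f(\Omega\mid\Delta_S)$. For $b\notin S$, the same argument applies to $f(\cdot\mid\Delta_S)$ and gives
$$\tau(S\cup\{b\})\ge2\tau(S)+\kappa_b^S,\tag{5}$$
where $\kappa_b^S\ge0$ is the defect of $r(\cdot\mid\Delta_{S\cup\{b\}})$ in coordinate $b$. Note that
$$\tau(\emptyset)\ge q-1-R\ge0,\qquad \tau(S)=\tau(\emptyset)+f(\Delta_S),\qquad \tau([k])=q-1 .$$

**Step 2: the last class.** Fix a class $c$. A *line* $\ell$ consists of the $q$ types that agree with given values outside coordinate $c$. Write $\mu(\ell,l)$ for the mass of its type with $x_c=l$, and set
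$$\sigma_c=\sum_\ell\sum_{l<l'}\min\{\mu(\ell,l),\mu(\ell,l')\},\qquad \tau_c=\tau([k]\setminus\{c\}).$$
We claim that
$$\tau_c\le\sigma_c+4q^2\sum_{b\ne c}\kappa_b .\tag{6}$$

On each line, order the users $(c,l)$ by nondecreasing $\mu(\ell,l)$. Let $\mathcal U$ consist of the pairs $(u,t)\in\Delta_c$ such that the user of class $c$ storing $t$ comes after $u$ on the line of $t$. Then
$$|\mathcal U|=\sum_\ell\sum_{l<l'}\max\{\mu(\ell,l),\mu(\ell,l')\}=q-1-\sigma_c .$$
Let $\rho=r(\cdot\mid\Omega\setminus\mathcal U)$ on $\mathcal U$. Since
$$f(\Omega\mid\Omega\setminus\Delta_c)\ge f(\Omega\mid\Omega\setminus\mathcal U)=|\mathcal U|-\rho(\mathcal U),$$
we have $\tau_c\le\sigma_c+\rho(\mathcal U)$. By part 1 of Lemma 2, $\kappa_b(\rho)\le\kappa_b$ for $b\ne c$.

Let $A_{u,s}$ be the part of $\mathcal U$ on the lines where $u$ is in position $s$. Put $\mathcal U_s=\bigcup_{u\in c}(D_u\cap A_{u,s})$. The sets $\mathcal U_1,\dots,\mathcal U_q$ partition $\mathcal U$, and $C_u\cap A_{u,s}\subseteq\mathcal U_1\cup\dots\cup\mathcal U_{s-1}$.

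Membership in $A_{u,s}$ depends only on the coordinates other than $c$, and $\rho(D_u\cap\mathcal U\mid C_u\cap\mathcal U)=0$. Parts 2 and 3 of Lemma 2 now give
$$\rho(\mathcal U_s\mid\mathcal U_1\cup\dots\cup\mathcal U_{s-1})\le\sum_{u\in c}\lambda(A_{u,s})\le4q\sum_{b\ne c}\kappa_b .$$
Summing over $s$ proves (6).

**Proof of part 1.** If $R=R^\star$, then $\tau(\emptyset)\ge(q-1)2^{-k}$. Iterate (5) over the classes in any order. Since $\tau([k])=q-1$, equality holds at every step and every defect in (5) is zero.

Hence $\kappa_b=0$ for all $b$, and $\tau_c=(q-1)/2$ for all $c$. By (6), $\sigma_c\ge(q-1)/2$. On the other hand,
$$\sigma_c=\frac{q-1}2-\frac12\sum_\ell\sum_{l<l'}|\mu(\ell,l)-\mu(\ell,l')| .$$
So $\mu$ is constant along every line in every direction $c$, and is therefore uniform. This proves part 1.

For part 2, the assumption $\gamma\le1$ implies $k\ge4$. Choose $c$ to maximize $\tau_c$, and put $\tau=\tau_c$ and $\eta=2^{4-k}\tau$. By (5), $\tau(S)\le2^{|S|+1-k}\tau$ for every $S\ne[k]$. Combining this with (4), we obtain
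$$2\tau\ge2^k(q-1-R),\tag{7}$$
$$f(\Delta_S)\le\eta\ \ (|S|\le3),\qquad \kappa_b\le\eta,\qquad f(C_u)\le\eta,\tag{8}$$
for all classes $b$ and all users $u$.

**Step 3: the lines have nearly equal mass.** Fix a class $a\ne c$ and users $v\in a$ and $w\in c$. Define
$$L=C_v\cap C_w,\qquad U=D_v\cap C_w,\qquad U'=D_w\cap C_v,\qquad V=U\cup U'.$$
Then $E_v\cap E_w=L\cup V$. Also $|U|=|U'|$, because the blocks $B_v$ and $B_w$ have equal size.

Let $e$ be any third class, and put $\Delta=\Delta_{\{a,c,e\}}$. We first show that
$$f\big(T\cap(L\cup V)\big)\ge f(T)-2(q-1)\eta\qquad\text{for }T\subseteq L\cup\Delta .\tag{9}$$
The sets $C_u\cup\Delta$ with $u\in a$ cover $\Omega$, and any two of them intersect in $\Delta$. By supermodularity and (8),
$$\sum_{u\in a}f(C_u\cup\Delta)\le q-1+(q-1)\eta .$$
By (3), $\sum_{u\in a}f(E_u)\ge q-1$. Since $E_u\subseteq C_u\cup\Delta$ for each $u\in a$, it follows that $f(C_v\cup\Delta)-f(E_v)\le(q-1)\eta$.

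For $T\subseteq C_v\cup\Delta$, supermodularity now gives $f(T\cap E_v)\ge f(T)-(q-1)\eta$. The same holds for $w$. Applying the two bounds in succession proves (9).

Now let $\rho=r(\cdot\mid L)$ on $V$, so that $\rho(T)=|T|-f(T\cup L)+f(L)$. We need three estimates.

(a) *If $T\subseteq U$ or $T\subseteq U'$, then $\rho(T)\ge|T|-\eta$.* Indeed, $T\cup L$ is contained in $C_w$ or in $C_v$, so (8) applies.

(b) *We have $\rho(V)\le|U'|+2q\eta$.* Apply part 2 of Lemma 2 to $r(\cdot\mid\Delta_c)$, with $D_v$, $C_v\setminus\Delta_c$ and $A=C_w\setminus\Delta_c$. This gives $r(U\mid L\cup\Delta_c)\le\kappa_c\le\eta$, and hence $f(U\cup L\cup\Delta_c)\ge|U|-\eta$. By (9), $f(L\cup V)\ge|U|-(2q-1)\eta$. The estimate follows because $f(L)\le\eta$.

(c) *We have $\kappa_e(\rho)\le2q^2\eta$.* Put $T=L\cup V$ and $T_u=(T\cap C_u)\cup\Delta_e$ for $u\in e$. The restriction of $r(\cdot\mid\Delta_e)$ to $T\setminus\Delta_e$ has defect at most $\eta$ in coordinate $e$. Therefore
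$$\sum_{u\in e}f(T_u)\ge f(T\cup\Delta_e)+(q-1)f(\Delta_e)-\eta\ge f(T)-\eta .$$
Moreover, $T_u\subseteq L\cup\Delta$ and $T_u\cap T\subseteq(V\cap C_u)\cup L$. Applying (9) to each $T_u$, we find
$$
\begin{aligned}
\kappa_e(\rho)&=f(T)-\sum_{u\in e}f\big((V\cap C_u)\cup L\big)+(q-1)f(L)\\
&\le\eta+2q(q-1)\eta+(q-1)\eta\le2q^2\eta .
\end{aligned}
$$

A *plane* $P$ consists of the types that agree with given values outside coordinates $a$ and $c$. Let $U_P$ and $U'_P$ be the parts of $U$ and $U'$ on $P$. Let $A$ be the part of $V$ on the planes with $|U_P|\ge|U'_P|$.

Estimate (c) holds for every $e\notin\{a,c\}$. By (a), part 3 of Lemma 2, and (b),
$$|U\cap A|+|U'\setminus A|-2\eta\le\rho(A)+\rho(V\setminus A)\le|U'|+2q\eta+8(k-2)q^2\eta .$$
Thus $|U\cap A|-|U'\cap A|\le8kq^2\eta$.

Write $v=(a,l)$ and $w=(c,l')$. Then
$$|U_P|-|U'_P|=\mu(P\cap\{x_c=l'\})-\mu(P\cap\{x_a=l\}).$$
Since $|U|=|U'|$, we conclude that
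$$\sum_P\big|\mu(P\cap\{x_a=l\})-\mu(P\cap\{x_c=l'\})\big|\le16kq^2\eta .\tag{10}$$

Let $\nu(\ell)$ be the mass of the line $\ell$ in direction $c$, so that $\nu$ is a distribution on $\mathbb Z_q^{k-1}$. Each set $P\cap\{x_a=l\}$ is such a line. Summing (10) over $l$ with $l'$ fixed shows that $\nu$ is within $\ell_1$ distance $16kq^3\eta$ of a function that does not depend on coordinate $a$.

Averaging over one coordinate is a contraction in $\ell_1$. Hence averaging over coordinate $a$ changes $\nu$ by at most $32kq^3\eta$. Averaging over all $a\ne c$ in succession gives
$$\sum_\ell|\nu(\ell)-q^{1-k}|\le32k^2q^3\eta .\tag{11}$$

**Step 4: counting the types.** Let $n_\ell$ be the number of types of positive mass on the line $\ell$. Then $\sum_\ell n_\ell\le F_s$. For each pair of such types, bound the minimum of their masses by the average. Together with (11), this gives
$$2\sigma_c\le\sum_\ell(n_\ell-1)\nu(\ell)\le\frac{F_s}{q^{k-1}}-1+32k^2q^4\eta .$$
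By (6) and (8), $\tau\le\sigma_c+4kq^2\eta$. Since $\eta=2^{4-k}\tau$,
$$2\tau\le\frac{F_s}{q^{k-1}}-1+33k^2q^4\eta\le\frac{F_s}{q^{k-1}}-1+2\gamma\tau .$$
Finally, by (7),
$$\frac{F_s}{q^{k-1}}-1\ \ge\ 2(1-\gamma)\tau\ \ge\ (1-\gamma)\,2^k(q-1-R).$$
This proves part 2. ∎
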